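# Sharp Rates and Exact Asymptotics for Partial Transport $\mathrm L^p$ Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Bai, Tran, Zhu, Thorpe and Kolouri proved that the partial transport $\mathrm L^p$ distance converges, as its scale parameter $\beta$ tends to zero, to a truncated $\mathrm L^p$ distance plus a total variation term. We determine the rate of this convergence and the next term. For Hölder signals and densities we obtain the optimal exponents for every $p\ge1$. Once the densities have $2p$ derivatives and the signals are regular enough, the next term is $\beta^{2/(2p-1)}$ times an explicit integral over the set where the densities cross. No transversality is assumed, and the smoothness threshold $2p$ is sharp. For two $C^1$ signals on a common, possibly singular, measure and $p>1$, the next term is $\beta^{1/(p-1)}$ times the value of a double obstacle problem.

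## 1 Introduction

A distance between signals must weigh displacements in the domain against changes of value. The partial transport $\mathrm L^p$ ($\mathrm{PTL}^p$) distance of Liu et al. [1] gives displacements the weight $1/\beta$ and lets mass remain unmatched at a price $\lambda$. Theorem 3.3 of [1] identifies its limits as $\beta\to0$ and $\beta\to\infty$. That theorem gives no rate, and does not say what the distance detects beyond its limit. We address both questions.

**Transport $\mathrm L^p$ Distances.** The balanced distance $\mathrm{TL}^p$ was introduced by García Trillos and Slepčev [2] and developed for signal analysis by Thorpe et al. [3]. The closest earlier estimate is [3, Proposition 3.2]. When both measures are Lebesgue measure and one signal is Lipschitz, it bounds the gap to the $\mathrm L^p$ limit by $O(\beta^{1/(p-1)})$ for $p>1$, and shows that the gap eventually vanishes for $p=1$. We will see that this rate fails for $\mathrm{PTL}^p$ when the densities cross, even for smooth data.

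**Optimal Partial Transport.** Caffarelli and McCann [4] and Figalli [5] established the structure of optimal partial plans, and Dávila and Kim [6] studied their dependence on the transported mass. A related perturbation of total variation, with a $0$–$1$ transport cost, arises in adversarial classification [7, 8]. There too, the set where the densities cross is the central object. We know of no earlier rate for the small-$\beta$ limit of [1] with unequal measures, and no earlier formula for its next term.

**Perturbations of the Cost.** Peyré, Poon and Tron [9, Theorem 2.4] express the second variation of balanced transport in the cost as a weighted distance from gradient fields. They assume smooth positive densities on uniformly convex domains. Our formula for a common measure is a counterpart for partial transport, with obstacles and with no regularity of the measure.

**Contributions.** We prove:

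1. the optimal convergence exponents over Hölder classes (Theorem 3.1);
2. the exact second term for smooth densities, under optimal smoothness and without transversality (Theorem 3.2);
3. the exact second term for signals on a common measure (Theorem 3.4).

Several tools are borrowed. The use of an optimal profile across an interface goes back to the theory of phase transitions [10]. Our adapted radius resembles the auxiliary function of Fefferman–Phong and Shen [11]. Lemma B.3 is a form of the Colombini–Jannelli–Spagnolo lemma [12, 13]. Appendix E adapts the Hopf–Lax argument of Ambrosio, Gigli and Savaré [14, Section 3].

**General Notations.** Throughout, $\Omega\subset\mathbb R^d$ is compact, $\mu,\nu$ are finite positive measures on $\Omega$, $1\le p<\infty$, $\lambda>0$, and $|\cdot|$ is the Euclidean norm. For $s=n+\alpha$ with an integer $n\ge0$ and $0<\alpha\le1$, $\mathrm{Lip}^s$ denotes the functions on $\mathbb R^d$ with bounded derivatives up to order $n$, those of order $n$ being $\alpha$-Hölder. For $p>1$ put $q=p/(p-1)$ and $c_p=(p-1)p^{-q}$, so that $\sup_{r\ge0}(Lr-r^p)=c_pL^q$ for $L\ge0$.

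## 2 Background: The $\mathrm{PTL}^p$ Distance and Its Limits

**The Distance.** Let $\Pi_\le(\mu,\nu)$ be the set of positive measures on $\Omega^2$ whose marginals are dominated by $\mu$ and $\nu$. For $f\in \mathrm L^p(\mu;\mathbb R^k)$ and $g\in \mathrm L^p(\nu;\mathbb R^k)$, the quantity $\mathrm{PTL}^p_{\beta,\lambda}((f,\mu),(g,\nu))$ is

$$
P(\beta)=\min_{\gamma\in\Pi_\le(\mu,\nu)}\int\Big(\frac{|x-y|^p}{\beta}+|f(x)-g(y)|^p\Big)d\gamma+\lambda\big(\|\mu\|+\|\nu\|-2\|\gamma\|\big),
$$

where $\|\cdot\|$ is total variation. For $f=g=0$ and $\beta=1$ this is the optimal partial transport cost $\mathrm{OPT}_\lambda(\mu,\nu)$.

**The Limits.** By [1, Theorem 3.3], $P(\beta)$ converges as $\beta\to0$ and $\beta\to\infty$, respectively, to

$$
P(0)=\int |f-g|^p\wedge2\lambda\;d(\mu\wedge\nu)+\lambda\|\mu-\nu\|,\qquad P(\infty)=\mathrm{OPT}_\lambda(f_\#\mu,g_\#\nu).
$$

**The Gap.** Set $\Delta(\beta)=P(0)-P(\beta)$ and

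$$
W(x,y)=2\lambda-|f(x)-g(y)|^p,\qquad w=W_+,\qquad h(x)=w(x,x).
$$

Discarding the pairs with $W\le0$ from a plan shows that

$$
\Delta(\beta)=\sup_{\gamma\in\Pi_\le(\mu,\nu)}\int\Big(w(x,y)-\frac{|x-y|^p}{\beta}\Big)d\gamma-\int h\,d(\mu\wedge\nu).\tag{1}
$$

The diagonal plan gives $\Delta\ge0$.

## 3 The $\mathrm{PTL}^p$ Distance Near Its Limits

**Sharp Rates.** Suppose first that $\mu=\rho_0\,dx|_\Omega$ and $\nu=\rho_1\,dx|_\Omega$, and write $\sigma=\rho_0-\rho_1$. The functions $\rho_0,\rho_1$ are defined on $\mathbb R^d$ and are nonnegative on $\Omega$.

**Theorem 3.1.** *Let $\rho_0,\rho_1$ be bounded, $\sigma\in\mathrm{Lip}^s$ with $s>0$, and $f,g\in\mathrm{Lip}^a$ with $0<a\le1$. Put $\bar s=\min(s,2p)$. For all sufficiently small $\beta$,*

$$
0\le\Delta(\beta)\le C\Big(\beta^{\frac{a}{p-a}}+\beta^{\frac{\bar s}{p+(p-1)\bar s}}\Big).
$$

*The first term is omitted if $a=p=1$. The constant depends only on $d,p,\lambda,a,s,\Omega$ and bounds for the stated norms. Neither exponent can be increased.*

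**The Second Term.** The density exponent stops improving at $s=2p$, where it equals $2/(2p-1)$. From that smoothness on, we can identify the coefficient. Define

$$
I_p=\int_{-1}^1(1-t^2)^p\,dt,\qquad K_p=\frac{2p-1}{2(2p+1)}\left(\frac{2^p}{(2p+1)I_p}\right)^{\frac2{2p-1}}.
$$

For example, $K_1=\frac1{24}$ and $K_2=\frac3{10}\left(\frac34\right)^{2/3}$. Let $\Sigma=\{\sigma=0,\ \nabla\sigma\ne0\}$. For Borel $E\subset\Omega$ put

$$
\mathcal S(E)=K_p\int_{\Sigma\cap E}\Big(h^{2p+1}\rho_0^{\,2p-2}\,|\nabla\sigma|\Big)^{\frac1{2p-1}}d\mathcal H^{d-1},
$$

with the convention $0^0=1$.

**Theorem 3.2.** *Let $\rho_0,\rho_1\in\mathrm{Lip}^{2p}$ and $f,g\in\mathrm{Lip}^a$ with $\frac{2p}{2p+1}<a\le1$. Then*

$$
\mathcal S(\operatorname{int}\Omega)\le\liminf_{\beta\to0}\frac{\Delta(\beta)}{\beta^{2/(2p-1)}}\le\limsup_{\beta\to0}\frac{\Delta(\beta)}{\beta^{2/(2p-1)}}\le\mathcal S(\Omega)<\infty.
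$$

*In particular, if $\mathcal H^{d-1}(\Sigma\cap\partial\Omega)=0$, then*

$$
\mathrm{PTL}^p_{\beta,\lambda}((f,\mu),(g,\nu))=P(0)-\mathcal S(\Omega)\,\beta^{\frac2{2p-1}}+o\big(\beta^{\frac2{2p-1}}\big).\tag{2}
$$

*Neither threshold, $2p$ for the densities or $\frac{2p}{2p+1}$ for the signals, can be replaced by a smaller number.*

The densities may touch tangentially, agree on a set of positive measure, or cross infinitely often. The boundary condition holds automatically if they are supported in $\operatorname{int}\Omega$.

Informally, a layer of width $\delta$ around $\Sigma$ contains unmatched mass of order $\delta^2$. Matching it requires displacing the layer by about $\delta^2$, at a cost of order $\delta^{2p+1}/\beta$. The two quantities balance at $\delta=\beta^{1/(2p-1)}$.

**Corollary 3.3.** *Under the hypotheses of (2), every family of optimal plans $\gamma_\beta$ satisfies*

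$$
\int|x-y|^p\,d\gamma_\beta=\Big(\tfrac{2}{2p-1}\mathcal S(\Omega)+o(1)\Big)\beta^{\frac{2p+1}{2p-1}}\qquad(\beta\to0).
$$

*For the same measures, as $\lambda\to0$,*

$$
\mathrm{OPT}_\lambda(\mu,\nu)=\lambda\|\mu-\nu\|-(2\lambda)^{\frac{2p+1}{2p-1}}\Big(K_p\int_{\Sigma\cap\Omega}\big(\rho_0^{2p-2}|\nabla\sigma|\big)^{\frac1{2p-1}}d\mathcal H^{d-1}+o(1)\Big).
$$

**Signals on a Common Measure.** If the measures coincide, there is no crossing set and the gap is of smaller order. The next theorem needs no density.

**Theorem 3.4.** *Let $p>1$, $\mu=\nu$, and $f,g\in C^1_c(\mathbb R^d;\mathbb R^k)$. Assume $\mu(\{|f-g|^p=2\lambda\})=0$, and put $A=p|f-g|^{p-2}(Dg)^{\top}(f-g)$, with $A=0$ where $f=g$. Then*

$$
\lim_{\beta\to0}\frac{\Delta(\beta)}{\beta^{1/(p-1)}}=c_p\inf_{0\le\psi\le h}\int_{\{h>0\}}|A-\nabla\psi|^q\,d\mu,\tag{3}
$$

*where $\psi$ ranges over Lipschitz functions on $\mathbb R^d$ that are $C^1$ in $\{h>0\}$.*

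The assumption on $\lambda$ excludes at most countably many values.

**Large $\beta$.** For completeness we record the other end. This statement is an instance of the standard selection principle [15].

**Proposition 3.5.** *Let $f\in\mathrm L^p(\mu;\mathbb R^k)$ and $g\in\mathrm L^p(\nu;\mathbb R^k)$. Let $\Gamma_\infty$ be the set of minimizers of the $\mathrm{PTL}^p$ objective with its spatial term deleted. Then*

$$
\lim_{\beta\to\infty}\beta\big(P(\beta)-P(\infty)\big)=\min_{\gamma\in\Gamma_\infty}\int|x-y|^p\,d\gamma.
$$

The sharpness claims are proved in Section 4. All other proofs are in the appendix.

## 4 Examples

### 4.1 Sharpness of the Exponents

Let $\Omega=[0,1]^d$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $|\phi|\le\frac12$, $\phi(1-t)=-\phi(t)$, and $\phi\ge0$ on $(0,\frac12)$.

For each $j\ge j_0$ choose $\lceil2^jj^{-2}\rceil$ open intervals of length $2^{-j}$ in $[0,1]$, called cells. If $j_0$ is large, all cells can be taken disjoint. Define $\phi_s(x)=\ell^s\phi((x_1-b)/\ell)$ when $x_1$ lies in a cell $(b,b+\ell)$, and $\phi_s=0$ elsewhere. The summands have disjoint supports and uniformly bounded norms, and $\phi_s\in\mathrm{Lip}^s$.

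The plans below move only the first coordinate, and only in the cells of one length $\ell$. Elsewhere they agree with the diagonal plan.

**Rough Densities.** Take $f=g=0$, $\rho_0=1+\phi_s$ and $\rho_1=1$. On a cell, the map

$$
x_1\mapsto x_1+\ell^{s+1}\int_0^{(x_1-b)/\ell}\phi
$$

sends $\rho_0$ to $\rho_1$ and moves points by at most $\ell^{s+1}$. The cell therefore contributes at least

$$
\lambda\|\phi\|_1\ell^{s+1}-\ell^{1+p(s+1)}/\beta
$$

to (1). Choose a dyadic $\ell$ comparable to a small fixed multiple of $\beta^{1/(p+(p-1)s)}$, so that the second term is at most half the first. Summing over cells gives, for all small $\beta$,

$$
\Delta(\beta)\ge c\,\beta^{\frac{s}{p+(p-1)s}}\big/\log^2\beta.\tag{4}
$$

**Rough Signals.** Let $a<p$. Take $\rho_0=1$, $\rho_1=2$, $f=0$ and $g=(\lambda-\lambda\phi_a)^{1/p}e_1\in\mathrm{Lip}^a$. Then $w(x,y)=\lambda(1+\phi_a(y))$. Compressing a cell linearly onto its left half is admissible, and contributes at least $\lambda\|\phi\|_1\ell^{1+a}-\ell^{1+p}/\beta$. With $\ell$ comparable to a small multiple of $\beta^{1/(p-a)}$, we get

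$$
\Delta(\beta)\ge c\,\beta^{\frac a{p-a}}\big/\log^2\beta.\tag{5}
$$

**Smooth Data.** If $f=g=0$, and $\rho_0=x_1+\frac12$ and $\rho_1=1$ near $\Omega$, then (2) holds with $\mathcal S(\Omega)>0$.

These three examples show that the exponents of Theorem 3.1 are optimal. If $s<2p$ in (4), or $a<\frac{2p}{2p+1}$ in (5), then $\beta^{-2/(2p-1)}\Delta(\beta)\to\infty$. This proves the sharpness claim of Theorem 3.2.

### 4.2 An Active Obstacle

Let $\mu=\nu$ be Lebesgue measure on $[0,1]$, and let $g(x)=x$ and $f(x)=x+1$ near $[0,1]$. For $p>1$ and $\lambda>\frac12$ we have $h=2\lambda-1$ and $A=p$. Since $\psi(1)-\psi(0)\le h$, Jensen's inequality and functions affine on $[0,1]$ show that the limit in (3) is $c_p(p+1-2\lambda)_+^q$. It is positive exactly when $2\lambda<p+1$.

## 5 Conclusion

We have found the optimal Hölder rates in the small-$\beta$ limit of $\mathrm{PTL}^p$, and the next term in two settings. For smooth densities it is a surface integral over their crossing set. For a common measure it is an obstacle problem. We have not treated noncompact domains, or the expansion (2) at the critical signal exponent $a=\frac{2p}{2p+1}$.

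# Appendix

## A Notation

- $\delta=\beta^{1/(2p-1)}$, and $\kappa=|\nabla\sigma|$ when $\sigma$ is $C^1$.
- Positive constants $c,C$ may change from line to line and do not depend on $\beta$.
- We multiply $\sigma$ by a fixed smooth cutoff equal to one near $\Omega$. Thus $\sigma$ has compact support, and $\sigma=\rho_0-\rho_1$ near $\Omega$.
- The function $t\mapsto(2\lambda-t^p)_+$ is Lipschitz on $[0,\infty)$. Hence $w$ and $h$ inherit the Hölder exponent of the signals, and they take values in $[0,2\lambda]$.

## B Preliminary Results

The first lemma is the usual duality for partial transport; compare [4].

**Lemma B.1.** *For continuous $f,g$, the supremum in (1) equals the infimum of $\int\varphi\,d\mu+\int\psi\,d\nu$ over continuous $\varphi,\psi\ge0$ on $\Omega$ satisfying*

$$
\varphi(x)+\psi(y)\ge w(x,y)-|x-y|^p/\beta.\tag{6}
$$

*Any bounded Borel pair $\varphi,\psi\ge0$ satisfying (6) gives an upper bound for the supremum.*

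*Proof.* Integrating (6) against a plan proves the last claim. Let $F$ denote the right side of (6). Apply the minimax theorem to

$$
\int(F-\varphi\oplus\psi)\,d\gamma+\int\varphi\,d\mu+\int\psi\,d\nu,
$$

with $\varphi,\psi\ge0$ continuous and $\gamma$ in the weakly compact convex set $\{\gamma\ge0:\|\gamma\|\le\|\mu\|\}$. The supremum in (1) then equals the infimum of

$$
\int\varphi\,d\mu+\int\psi\,d\nu+\|\mu\|\max(F-\varphi\oplus\psi)_+.
$$

Adding the constant $\max(F-\varphi\oplus\psi)_+$ to $\varphi$ enforces (6). ∎

**Lemma B.2.** *Let $\sigma\in C^1$. Let $F(x,z)$ be bounded, upper semicontinuous and compactly supported in $\{\nabla\sigma\ne0\}\times\mathbb R$. Then*

$$
\limsup_{\delta\to0}\frac1\delta\int F\big(x,\sigma(x)/\delta\big)\,dx\le\int_\Sigma\int_{\mathbb R}F(x,z)\,dz\,\frac{d\mathcal H^{d-1}(x)}{\kappa(x)}.
$$

*If $F$ is continuous, the limit exists and equality holds.*

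*Proof.* By a partition of unity we may assume that $\sigma$ is one of a system of $C^1$ coordinates on the support. Substitute $\sigma=\delta z$ and apply the reverse Fatou lemma. For continuous $F$, apply this also to $-F$. ∎

**Lemma B.3.** *Let $s>1$, and let $v\in\mathrm{Lip}^s(\mathbb R)$ be supported in $[-R,R]$. For each component $J$ of $\{v'\ne0\}$ put $\kappa_J=\sup_J|v'|$. Then $\sum_J\kappa_J^{1/(s-1)}\le C$, where $C$ depends only on $s$, $R$ and a bound for the norm of $v$.*

*Proof.* Write $s=n+\alpha$. If an interval $I$ contains $n$ distinct zeros of $v'$, Rolle's theorem shows that each of $v',\dots,v^{(n)}$ vanishes somewhere in $I$. Successive integration gives $\sup_I|v'|\le C|I|^{s-1}$.

Take finitely many components and group them from left to right into blocks of $n$. The closed convex hull of a full block contains $n$ distinct zeros of $v'$, namely the left endpoints. If the last block is incomplete, extend its hull to $R+1$. These intervals have disjoint interiors, so the finite sum is at most $Cn(2R+1)$. ∎

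## C Convergence Rates

We work under the hypotheses of Theorem 3.1. For continuous $u:\mathbb R^d\to[0,1]$ define

$$
G_\beta u(x)=\sup_{y\in\mathbb R^d}\Big\{h(x)\big(u(x)-u(y)\big)-\frac{|x-y|^p}\beta\Big\}\ge0,
$$

$$
e_\beta(u)=h\,|\sigma|\,\big|u-\mathbf 1_{\{\sigma>0\}}\big|+\rho_0\,G_\beta u.
$$

**Lemma C.1.** *Fix $\eta>0$ and a Lipschitz function $\chi:\mathbb R^d\to[0,1]$. Put $\beta'=(1+\eta)\beta$. For small $\beta$ and all continuous $u_1,u_2:\mathbb R^d\to[0,1]$,*

$$
\Delta(\beta)\le\int_\Omega\big[\chi\,e_{\beta'}(u_1)+(1-\chi)\,e_{\beta'}(u_2)\big]dx+C_{\chi,\eta}\,\beta^{\frac a{p-a}}.
$$

*The last term is omitted if $a=p=1$.*

*Proof.* Let $u=\chi u_1+(1-\chi)u_2$ and $\psi=hu$. We have

$$
w(x,y)-\psi(y)-h(x)(1-u(x))=[w(x,y)-h(x)]+[h(x)-h(y)]u(y)+h(x)[u(x)-u(y)],
$$

$$
u(x)-u(y)=\chi(x)[u_1(x)-u_1(y)]+(1-\chi(x))[u_2(x)-u_2(y)]+[\chi(x)-\chi(y)][u_1(y)-u_2(y)].
$$

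The terms containing increments of $w$, $h$ or $\chi$ add up to at most $L|x-y|^a$, with $L$ independent of $u_1,u_2$. So (6) holds for

$$
\varphi=h(1-u)+\chi G_{\beta'}u_1+(1-\chi)G_{\beta'}u_2+\sup_{r\ge0}\Big\{Lr^a-\Big(\frac1\beta-\frac1{\beta'}\Big)r^p\Big\}.
$$

The last supremum is $C\beta^{a/(p-a)}$ if $a<p$. It vanishes for small $\beta$ if $a=p=1$. Now use Lemma B.1, convexity of the absolute value, and the identity

$$
(1-u)\rho_0+u\rho_1-\rho_0\wedge\rho_1=|\sigma|\,\big|u-\mathbf 1_{\{\sigma>0\}}\big|\quad\text{on }\Omega.\qquad∎
$$

The next lemma is the main estimate. Its second assertion is what removes the need for transversality in Theorem 3.2.

**Lemma C.2.** *Let $\sigma\in\mathrm{Lip}^s$ with $0<s\le2p$. There are continuous functions $u_\beta:\mathbb R^d\to[0,1]$ such that*

$$
\int_\Omega e_\beta(u_\beta)\,dx\le C\beta^{\frac s{p+(p-1)s}}.\tag{7}
$$

*If $s=2p$, then also*

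$$
\lim_{\varepsilon\to0}\ \limsup_{\beta\to0}\ \delta^{-2}\int_{\Omega\cap\{\kappa\le\varepsilon\}}e_\beta(u_\beta)\,dx=0.\tag{8}
$$

*Proof.* If $\sigma\equiv0$, take $u_\beta=0$. Assume otherwise.

**Step 1: an adapted radius.** Let $M=2\lambda3^p\max(1,\|\sigma\|_\infty)^{p-1}$. Define $r(x)>0$ and $\theta(x)$ by

$$
\theta(x)=\max_{\overline B(x,r(x))}|\sigma|,\qquad r(x)^p\,\theta(x)^{p-1}=M\beta.\tag{9}
$$

There is exactly one solution. Indeed, $r^p(\max_{\overline B(x,r)}|\sigma|)^{p-1}$ is continuous in $r$, runs from $0$ to $\infty$, and is strictly increasing once positive. The inclusion $\overline B(y,r(x)-|x-y|)\subset\overline B(x,r(x))$ gives $r(y)\ge r(x)-|x-y|$. Hence $r$ is $1$-Lipschitz.

Put

$$
\ell(x)=\operatorname{dist}(x,\{\sigma\le0\}),\qquad u=u_\beta=\min(1,2\ell/r),\qquad N=\{x\in\Omega:0<\ell(x)<r(x)\}.
$$

Whenever $u(y)<1$,

$$
2\ell(x)\le u(y)r(y)+2|x-y|\le u(y)r(x)+3|x-y|.\tag{10}
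$$

We claim that

$$
e_\beta(u)\le C\,\theta\,\mathbf 1_N\quad\text{on }\Omega.\tag{11}
$$

There are three cases.

- If $\ell(x)=0$, then $u(x)=0$ and both terms of $e_\beta(u)(x)$ vanish.
- If $\ell(x)\ge r(x)$, then $u(x)=1$ and $\sigma(x)>0$. By (10), every $y$ with $u(y)<1$ has $|x-y|\ge r(x)/3$. For such $y$ we get $|x-y|^p/\beta\ge3^{-p}M\theta(x)^{1-p}\ge2\lambda$. Again both terms vanish.
- If $x\in N$, then (10) gives $u(x)-u(y)\le3|x-y|/r(x)$ for all $y$. Writing $|x-y|=t\,r(x)\theta(x)$, we obtain $G_\beta u(x)\le\theta(x)\sup_{t\ge0}(6\lambda t-Mt^p)\le6\lambda\theta(x)$. The first term of $e_\beta(u)(x)$ is at most $2\lambda\theta(x)$.

This proves (11).

**Step 2: flat balls.** Let $\Lambda\ge1$ be a large constant, depending only on $d$, $s$ and the norm of $\sigma$. Split $N$ into $N_1=N\cap\{\theta\le\Lambda r^s\}$ and $N_2=N\setminus N_1$. On $N_1$, (9) gives $\theta^{p+(p-1)s}\le\Lambda^p(M\beta)^s$. Thus

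$$
\int_{N_1}\theta\,dx\le C|N|\,\beta^{\frac s{p+(p-1)s}}.\tag{12}
$$

Moreover, $|N|\to0$ as $\beta\to0$. Points with $\sigma\le0$ never belong to $N$, and a point with $\sigma(x)>0$ eventually leaves $N$ because $r(x)^p\le M\beta\,\sigma(x)^{1-p}$.

For $x\in N$, the ball $\overline B(x,r(x))$ contains a zero of $\sigma$. If $s\le1$, this makes $N_2$ empty for large $\Lambda$, and (7) follows. From now on let $s>1$.

**Step 3: the remaining balls have large gradient on a fixed proportion.** Fix $x\in N_2$, and write $r=r(x)$, $\theta=\theta(x)$, $\zeta=\theta/r$. The ball $B=\overline B(x,r)$ contains a zero of $\sigma$ and a point with $|\sigma|=\theta$. Hence $\max_B|\partial_i\sigma|\ge\zeta/(2\sqrt d)$ for some $i$.

On $B$, the function $\partial_i\sigma$ differs from its Taylor polynomial $Q$ at $x$ by at most $Cr^{s-1}\le C\zeta/\Lambda$. The degree of $Q$ is bounded in terms of $s$. By equivalence of norms on polynomials, the mean of $|Q|$ over $B(x,r/2)$ is at least $c\max_B|Q|$. Therefore $|Q|\ge\frac c2\max_B|Q|$ on a proportion at least $c/2$ of that ball. For large $\Lambda$, we obtain a set $E_x\subset B(x,r/2)$ with

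$$
|E_x|\ge cr^d,\qquad|\partial_i\sigma|\ge c\zeta\ \text{ on }E_x.
$$

Put $b=p/(2p-1)\le1$. From (9) and $r^{s-1}\le\zeta$ we get

$$
\theta=M^{\frac1{2p-1}}\delta\,\zeta^b,\qquad\zeta\ge(M\beta)^{\frac{s-1}{p+(p-1)s}},\qquad r\le(M\beta)^{\frac1{p+(p-1)s}}.\tag{13}
$$

So there is a constant $C_0$ such that every $y\in E_x$ satisfies $\theta(x)\le C_0\delta|\partial_i\sigma(y)|^b$ and belongs to

$$
S_i=\big\{|\sigma|\le C_0\delta|\partial_i\sigma|^b,\ \ |\partial_i\sigma|\ge\zeta_\beta\big\},\qquad\zeta_\beta=c\,\beta^{\frac{s-1}{p+(p-1)s}}.
$$

Fix $\varepsilon\in(0,\infty]$. If $\kappa(x)\le\varepsilon$, the last bound in (13) gives $\kappa\le2\varepsilon$ on $B$ for small $\beta$, uniformly in $x$. No smallness is needed when $\varepsilon=\infty$. Thus, for $x\in N_2\cap\{\kappa\le\varepsilon\}$,

$$
\theta(x)\le\frac{C\delta}{r(x)^d}\int_{B(x,r(x)/2)}\sum_i\mathbf 1_{S_i\cap\{|\partial_i\sigma|\le2\varepsilon\}}|\partial_i\sigma|^b\,dy.
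$$

If $|x-y|\le r(x)/2$, then $|x-y|\le r(y)$ and $r(x)\ge\frac23r(y)$. For fixed $y$, the integral of $r(x)^{-d}$ over such $x$ is therefore bounded. Fubini's theorem gives

$$
\int_{N_2\cap\{\kappa\le\varepsilon\}}\theta\,dx\le C\delta\sum_i\int_{S_i\cap\{|\partial_i\sigma|\le2\varepsilon\}}|\partial_i\sigma|^b\,dy.\tag{14}
$$

**Step 4: slicing.** Let $v$ be the restriction of $\sigma$ to a line parallel to $e_i$, and let $J$ be a component of $\{v'\ne0\}$. It meets $S_i$ only if $\kappa_J\ge\zeta_\beta$. Put $K=\min(\kappa_J,2\varepsilon)$. On $J\cap S_i\cap\{|v'|\le2\varepsilon\}$ we have

$$
|v|\le C_0\delta K^b,\qquad|v'|^b\le|v'|\Big(\frac{|v|}{C_0\delta}\Big)^{-1+1/p}.
$$

Since $v$ is strictly monotone on $J$, a change of variables yields

$$
\int_{J\cap S_i\cap\{|v'|\le2\varepsilon\}}|v'|^b\le\int_{|y|\le C_0\delta K^b}\Big(\frac{|y|}{C_0\delta}\Big)^{-1+1/p}dy=2pC_0\,\delta\,K^{\frac1{2p-1}}.
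$$

The integral along the whole line is thus at most

$$
C\delta\sum_{J:\ \kappa_J\ge\zeta_\beta}\min(\kappa_J,2\varepsilon)^{\frac1{2p-1}}.\tag{15}
$$

Take $\varepsilon=\infty$. Since $s\le2p$, Lemma B.3 bounds the sum by $C\zeta_\beta^{\frac1{2p-1}-\frac1{s-1}}$, uniformly over lines. The lines meeting the support of $\sigma$ form a bounded family. So (14) gives

$$
\int_{N_2}\theta\,dx\le C\delta^2\zeta_\beta^{\frac1{2p-1}-\frac1{s-1}}=C\beta^{\frac s{p+(p-1)s}}.
$$

Together with (11) and (12), this proves (7).

Now let $s=2p$. By Lemma B.3, the sum in (15) is bounded uniformly in the line, in $\beta$ and in $\varepsilon$. On each fixed line it tends to zero as $\varepsilon\to0$, uniformly in $\beta$. Apply dominated convergence to the line integrals along arbitrary sequences $\beta_n>0$ and $\varepsilon_n\to0$. It follows that the right side of (14), divided by $\delta^2$, tends to zero as $\varepsilon\to0$, uniformly in $\beta$. Finally, (12) is $o(\delta^2)$ because $|N|\to0$. This proves (8). ∎

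*Proof of Theorem 3.1.* Apply Lemma C.1 with $\chi=0$ and $\eta=1$, taking $u_2=u_{2\beta}$ from Lemma C.2 with exponent $\bar s$. ∎

## D The Second Term

We work under the hypotheses of Theorem 3.2. On $\Omega$ define the continuous function

$$
m_*=\left(\frac{2^p\,h\,\rho_0^{p-1}\kappa^p}{(2p+1)I_p}\right)^{\frac1{2p-1}}.
$$

Then

$$
\mathcal S(E)=\frac{2p-1}{2(2p+1)}\int_{\Sigma\cap E}\frac{h\,m_*^2}{\kappa}\,d\mathcal H^{d-1}.\tag{16}
$$

We also use the identity $(2p+1)I_p=2pI_{p-1}$, which follows by integration by parts.

*Proof of Theorem 3.2.*

**Step 1: lower bound.** Let $O=\operatorname{int}\Omega\cap\{h>0,\ \rho_0>0,\ \kappa>0\}$. If both densities vanish at an interior point, so do their gradients. Hence $\mathcal S(O)=\mathcal S(\operatorname{int}\Omega)$.

Take $Z\in C_c^\infty(O\times\mathbb R;\mathbb R^d)$ and put

$$
T(x)=x+\delta^2Z(x,z),\qquad z=\sigma(x)/\delta.
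$$

Then $DT=\mathrm{Id}+\delta\,\partial_zZ\otimes\nabla\sigma+O(\delta^2)$. For small $\delta$, the map $T$ is a $C^1$ diffeomorphism of $\mathbb R^d$ that fixes the complement of $\Omega$ pointwise. So it preserves $\Omega$. With

$$
\xi=\min\{\rho_0,\ (\rho_1\circ T)\det DT\},
$$

the plan $(\mathrm{id},T)_\#(\xi\,dx|_\Omega)$ belongs to $\Pi_\le(\mu,\nu)$.

It agrees with the diagonal plan outside the set $\{x:(x,\sigma(x)/\delta)\in\operatorname{spt}Z\}$, which has volume $O(\delta)$. On that set,

$$
\xi-\rho_0\wedge\rho_1=\delta\big[\min(z,\rho_0\,\partial_zZ\cdot\nabla\sigma)-\min(z,0)\big]+O(\delta^2),
$$

$$
w(x,Tx)=h(x)+O(\delta^{2a}),\qquad|x-Tx|^p/\beta=\delta|Z|^p.
$$

Since $2a>1$, formula (1) and Lemma B.2 give

$$
\liminf_{\beta\to0}\frac{\Delta(\beta)}{\delta^2}\ge\int_\Sigma\int_{\mathbb R}\Big(h\big[\min(z,\rho_0\,\partial_zZ\cdot\nabla\sigma)-\min(z,0)\big]-\rho_0|Z|^p\Big)dz\,\frac{d\mathcal H^{d-1}}\kappa.\tag{17}
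$$

For $\chi\in C_c(O;[0,1])$, consider

$$
Z(x,z)=-\frac{(\chi^2m_*^2-z^2)_+}{2\rho_0\kappa^2}\,\nabla\sigma.
$$

It has compact support in $O\times\mathbb R$, and $x\mapsto Z(x,\cdot)$ is continuous into $W^{1,1}(\mathbb R)$. Its mollifications therefore converge in $W^{1,1}(\mathbb R)$, uniformly in $x$, and (17) holds for this $Z$ too.

Here $\rho_0\,\partial_zZ\cdot\nabla\sigma=z\mathbf 1_{\{|z|<\chi m_*\}}$. The inner integral in (17) equals

$$
\frac{h\chi^2m_*^2}2-\frac{I_p(\chi m_*)^{2p+1}}{\rho_0^{p-1}(2\kappa)^p}=h\,m_*^2\Big(\frac{\chi^2}2-\frac{\chi^{2p+1}}{2p+1}\Big).
$$

This is nonnegative and increasing in $\chi\in[0,1]$. Let $\chi\uparrow\mathbf 1_O$. Monotone convergence and (16) give the lower bound.

**Step 2: a profile at regular crossings.** Define $U:\mathbb R\to[0,1]$ by $U(-1)=0$ and

$$
U'(t)=I_{p-1}^{-1}(1-t^2)^{p-1}\mathbf 1_{\{|t|<1\}}.
$$

Choose a smooth function $m$ on $\mathbb R^d$ with bounded gradient, $0<\inf m\le\sup m<\infty$, and $m>m_*$ on $\Omega$. Put $u_1=U(\sigma/(\delta m))$, and continue to write $z=\sigma(x)/\delta$.

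The first term of $e_\beta(u_1)$ is $\delta h|z|\,|U(z/m)-\mathbf 1_{\{z>0\}}|$. Integration by parts gives

$$
\int_{\mathbb R}h|z|\,\big|U(z/m)-\mathbf 1_{\{z>0\}}\big|\,dz=\frac{hm^2}2\int_{-1}^1t^2U'(t)\,dt=\frac{hm^2}{2(2p+1)}.\tag{18}
$$

Suppose $p>1$. Since $u_1$ is $C/\delta$-Lipschitz, only points with $|x-y|\le C\delta^2$ matter in $G_\beta u_1(x)$. If $|z|>1+\sup m$, then $u_1$ is constant on this ball for small $\delta$. Otherwise, uniform continuity of $U'$ shows that throughout the ball

$$
|\nabla u_1|\le\delta^{-1}\Big(\frac{\kappa(x)}{m(x)}\,U'\Big(\frac z{m(x)}\Big)+o(1)\Big),
$$

uniformly in $x\in\Omega$. Rescaling $|x-y|$ by $\delta^2$ gives

$$
G_\beta u_1\le\delta\Big[c_p\Big(\frac{h\kappa}m\,U'(z/m)\Big)^q+o(1)\Big]\mathbf 1_{\{|z|\le1+\sup m\}}.
$$

By the definition of $m_*$,

$$
\rho_0c_p\int_{\mathbb R}\Big(\frac{h\kappa}mU'(z/m)\Big)^qdz=\rho_0c_p\Big(\frac{h\kappa}{I_{p-1}}\Big)^qm^{1-q}I_p=\frac{p-1}{2p+1}\,hm^2\Big(\frac{m_*}m\Big)^{q+1}\le\frac{p-1}{2p+1}\,hm^2.\tag{19}
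$$

Suppose $p=1$. Then $\delta=\beta$ and $m_*=h\kappa/2$, and only points with $|x-y|\le2\lambda\beta$ matter. Almost everywhere on this ball,

$$
h(x)|\nabla u_1|\le\beta^{-1}\big(m_*(x)/m(x)+o(1)\big)<\beta^{-1}.
$$

So $G_\beta u_1=0$ on $\Omega$ for small $\beta$.

Let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz and compactly supported in $\{\kappa>0\}$. Since $\mathbf 1_\Omega$ is upper semicontinuous, Lemma B.2 with (18) and (19) yields, for all $p\ge1$,

$$
\limsup_{\beta\to0}\delta^{-2}\int_\Omega\chi\,e_\beta(u_1)\,dx\le\frac{2p-1}{2(2p+1)}\int_{\Sigma\cap\Omega}\frac{\chi hm^2}\kappa\,d\mathcal H^{d-1}.\tag{20}
$$

**Step 3: upper bound.** Fix $\varepsilon,\eta>0$, and choose $\chi$ as above with $\chi=1$ on $\Omega\cap\{\kappa\ge\varepsilon\}$. Apply Lemma C.1 with $u_1$ from Step 2 and $u_2$ from Lemma C.2, both constructed at the parameter $\beta'$. The error term is $o(\delta^2)$, because $a>\frac{2p}{2p+1}$ is equivalent to $\frac a{p-a}>\frac2{2p-1}$.

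Let $\beta\to0$ and use (20). Then let $m\to m_*$ uniformly on $\Omega$, which is permitted because $\Sigma\cap\operatorname{spt}\chi$ has finite area. We obtain

$$
\limsup_{\beta\to0}\frac{\Delta(\beta)}{\delta^2}\le(1+\eta)^{\frac2{2p-1}}\Big(\mathcal S(\Omega)+\limsup_{\beta\to0}\delta^{-2}\int_{\Omega\cap\{\kappa\le\varepsilon\}}e_\beta(u_\beta)\,dx\Big).
$$

Letting $\varepsilon,\eta\to0$ and using (8) proves the upper bound.

**Step 4: finiteness.** Apply Step 1 and Theorem 3.1 on a closed ball containing $\Omega$ in its interior, with zero signals and densities $1+\|\sigma\|_\infty+\sigma$ and $1+\|\sigma\|_\infty$. They show that $\int_{\Sigma\cap\Omega}\kappa^{1/(2p-1)}d\mathcal H^{d-1}<\infty$. Hence $\mathcal S(\Omega)<\infty$. ∎

*Proof of Corollary 3.3.* For $t>0$, using $\gamma_\beta$ as a competitor for $P(t\beta)$ gives

$$
\Delta(t\beta)-\Delta(\beta)\ge\Big(1-\frac1t\Big)\frac1\beta\int|x-y|^p\,d\gamma_\beta.
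$$

Divide by $\delta^2$ and use (2). Letting $t\to1$ from each side proves the first formula. For zero signals and penalty $\frac12$, we have $h=1$ and $\beta P(\beta)=\mathrm{OPT}_{\beta/2}(\mu,\nu)$. The second formula is then (2). ∎

## E Signals on a Common Measure

*Proof of Theorem 3.4.* Put $\tau=\beta^{1/(p-1)}$. The function $W$ is bounded, its gradient is bounded and uniformly continuous, and $A(x)=(\nabla_yW)(x,x)$.

**Step 1: upper bound.** Let $\psi$ be admissible in (3), and put

$$
e(x)=\sup_y\big\{w(x,y)-h(x)+\psi(x)-\psi(y)-|x-y|^p/\beta\big\}\ge0.
$$

The pair $(h-\psi+e,\psi)$ is nonnegative and satisfies (6). Hence $\Delta(\beta)\le\int e\,d\mu$.

Write $y=x+\tau v$. Since $w$ and $\psi$ are Lipschitz, only bounded $v$ matter, and $e/\tau$ is uniformly bounded. Where $h>0$,

$$
e/\tau\to\sup_v\{(A-\nabla\psi)\cdot v-|v|^p\}=c_p|A-\nabla\psi|^q.
$$

If $W(x,x)<0$, then $w$ vanishes near $(x,x)$ and $\psi$ vanishes near $x$, so $e(x)=0$ for small $\beta$. The remaining points form a $\mu$-null set. Dominated convergence gives the upper bound.

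**Step 2: regularizing a dual potential.** By Lemma B.1, choose a continuous nonnegative pair $(\varphi,\psi)$ satisfying (6) with $\int(\varphi+\psi-h)\,d\mu\le\Delta(\beta)+\tau^2$. Replace $\psi$ by

$$
\psi(y)=\max_{x\in\Omega}\big(w(x,y)-|x-y|^p/\beta-\varphi(x)\big)_+,\qquad y\in\mathbb R^d.
$$

This does not increase $\psi$ on $\Omega$, and (6) now holds for all $x\in\Omega$ and $y\in\mathbb R^d$. The new function is continuous. Since $w$ is Lipschitz, $0\le\psi\le h+C\tau$. Also $\varphi+\psi\ge h$ on $\Omega$.

For $0<t\le\tau$ define

$$
\psi_t(x)=\min_{y\in\mathbb R^d}\Big\{\psi(y)+W(x,x)-W(x,y)+\frac{|x-y|^p}{t^{p-1}}\Big\}.
$$

Let $R(x,t)$ be the largest distance from $x$ to a minimizer. Boundedness of $\psi$ and $W$ gives $R\le C\beta^{1/p}$. Limits of minimizers are minimizers, so $R$ is upper semicontinuous. Each $\psi_t$ is Lipschitz, and

$$
-C\tau\le\psi_t\le\psi\le h+C\tau.
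$$

On $\Omega\cap\{h>0\}$, inequality (6) gives $\psi_\tau\ge h-\varphi$. Therefore

$$
\int_{\{h>0\}}(\psi-\psi_\tau)\,d\mu\le\Delta(\beta)+\tau^2.
$$

For $t'>t$, testing with a farthest minimizer at time $t$ gives

$$
\psi_t(x)-\psi_{t'}(x)\ge R(x,t)^p\big(t^{1-p}-t'^{\,1-p}\big).
$$

Thus $t\mapsto\psi_t(x)$ is nonincreasing, with $-\partial_t\psi_t\ge(p-1)(R/t)^p$ for almost every $t$. Integrating and using Fubini's theorem, we find $t\in(0,\tau)$ such that

$$
(p-1)\int_{\{h>0\}}\big(R(x,t)/t\big)^p\,d\mu\le\Delta(\beta)/\tau+\tau.\tag{21}
$$

Fix this $t$. Wherever $\psi_t$ is differentiable, its gradient is the $x$-gradient of the minimized expression at any minimizer $y$. Hence

$$
|\nabla\psi_t-A|\le p(R/t)^{p-1}+\omega_\beta,\tag{22}
$$

where $\omega_\beta=\sup_{|x-y|\le C\beta^{1/p}}|(\nabla_xW)(x,x)-(\nabla_xW)(x,y)|\to0$.

**Step 3: an admissible competitor.** Inequality (22) holds Lebesgue almost everywhere, which is not enough for singular $\mu$. So we mollify $\psi_t$. Since $A$ is continuous and $R$ is upper semicontinuous, the mollifications satisfy (22) at every point in the upper limit as the radius tends to zero. Their gradients are bounded for fixed $t$.

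Note that $c_p\big(p(R/t)^{p-1}\big)^q=(p-1)(R/t)^p$. By the reverse Fatou lemma and (21), a small enough radius gives a smooth Lipschitz function $\Psi$ with $-C_1\tau\le\Psi\le h+C_1\tau$ and

$$
\Big(c_p\int_{\{h>0\}}|A-\nabla\Psi|^q\,d\mu\Big)^{1/q}\le\big(\Delta(\beta)/\tau+\tau\big)^{1/q}+o(1).
$$

Here $C_1>0$ is independent of $\beta$. The function

$$
\widehat\psi=\frac h{h+2C_1\tau}\,(\Psi+C_1\tau)
$$

is admissible in (3). On $\{h>0\}$, differentiation gives

$$
|A-\nabla\widehat\psi|\le|A-\nabla\Psi|+\frac{2C_1\tau}{h+2C_1\tau}\big(|A|+|\nabla h|\big).
$$

The last term is uniformly bounded and tends to zero pointwise on $\{h>0\}$, hence also in $\mathrm L^q(\mu|_{\{h>0\}})$. So the right side of (3) is at most $\liminf_{\beta\to0}\Delta(\beta)/\tau$. ∎

## F The Limit of Large $\beta$

*Proof of Proposition 3.5.* Write the objective as $\mathcal C_0(\gamma)+\mathcal C_1(\gamma)/\beta$, where $\mathcal C_1(\gamma)=\int|x-y|^p\,d\gamma$. Both functionals are continuous on the weakly compact set $\Pi_\le(\mu,\nu)$. For $\mathcal C_0$, approximate $f$ and $g$ in $\mathrm L^p$ by continuous functions. The marginal constraints make the approximation uniform in $\gamma$.

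Since $\mathcal C_1$ is bounded, $P(\infty)=\min\mathcal C_0$, and every cluster point of optimal plans $\gamma_\beta$ as $\beta\to\infty$ lies in $\Gamma_\infty$. For each $\gamma\in\Gamma_\infty$,

$$
\mathcal C_1(\gamma_\beta)\le\beta\big(P(\beta)-P(\infty)\big)\le\mathcal C_1(\gamma).
$$

Passing to cluster points proves the claim. ∎
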